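\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ones}{{\bf 1}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bc}{{\bm c}}
\newcommand{\be}{{\bm e}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bpi}{{\bm \pi}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\row}[1]{[\,#1\ \ I\,]}
\newcommand{\col}[1]{\left[\begin{smallmatrix}I\\ #1\end{smallmatrix}\right]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\offdiag}{offdiag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Component-wise accurate solution of M-matrix Riccati equations with an operation count independent of the entries}
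\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algebraic Riccati equation $XCX-XD-AX+B=0$ whose coefficients form an $n\times n$ M-matrix given by a triplet representation. The matrix may be singular or reducible, and the equation may be critical, as it is for the square root of a singular M-matrix. We prove that, in exact real arithmetic with square roots, the minimal nonnegative solution can be approximated with component-wise relative error $\epsilon$ in $n^{O(1)}\log\log(1/\epsilon)$ operations, whatever the entries are. No bound independent of the entries exists if square roots, or subtractions, are forbidden. However, if the algorithm may first multiply $A$ and $B$ by a factor in $[1,1+\epsilon]$, then $n^{O(1)}\log^2(1/\epsilon)$ cancellation-free operations suffice. In this mixed sense, the equation can be solved in polynomial time for floating-point data. The polynomials in $n$ have high degree, so the results concern complexity rather than practical performance.
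\end{abstract}

\section{Introduction}\label{sec:intro}
Our subject is the computation, with a small relative error in every entry, of the minimal nonnegative solution $X$ of
\begin{equation}\label{eq:mare}
 XCX-XD-AX+B=0,\qquad M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}\in\mathbb R^{n\times n},
\end{equation}
where $M$ is an M-matrix. This equation arises in fluid queues, in the Wiener--Hopf factorization of Markov chains, and in transport theory \cite{bim}. It also contains the square root of an M-matrix $I-N$, with $N\ge0$. Indeed, for $A=C=D=I$ and $B=N$ it reads $(I-X)^2=I-N$.

We assume that $M$ is given by a \emph{triplet} $(-\offdiag(M),\bu,\bv)$, that is, by its off-diagonal entries and by vectors $\bu>0$, $\bv=M\bu\ge0$. Nonsingular M-matrices, irreducible M-matrices and graph Laplacians all have triplets. For linear systems this representation settles the matter. The GTH algorithm \cite{gth,axy} inverts a nonsingular $M$ with $O(n^3)$ operations and no subtraction, however widely the entries vary. Its bit complexity on floating-point data is polynomial \cite{gny}.

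Less is known for \eqref{eq:mare}. Component-wise accurate iterations are given in \cite{xxl,np,xl} and, for the square root, in \cite{uno}. The fastest ones are doubling algorithms, and their number of steps grows with the spread of the eigenvalues. Their convergence drops from quadratic to linear in the \emph{critical} case, where the Jacobian of \eqref{eq:mare} at $X$ is singular. The shift technique \cite{gim} restores quadratic convergence for irreducible $M$, but it does not act on the other small eigenvalues and may destroy the sign structure. For quasi-birth--death processes, to which \eqref{eq:mare} can be reduced, Stewart, Etessami and Yannakakis \cite{sey} prove that a rounded Newton iteration runs in time polynomial in $\log(1/\epsilon)$ and in the length of the data, written as fractions. For a floating-point number, this length is exponential in the number of bits of the exponent.

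Bini, Iannazzo, Meini and Meng \cite{due} consider the square root of a singular M-matrix, with $N\bu=\bu$. They show that two cancellation-free fixed point iterations converge linearly, instead of sublinearly, if the iterates satisfy the constraint $X\bu=\bu$. The rate, and with it their estimate of the rounding errors, deteriorates when a second eigenvalue of $N$ approaches $1$. One constraint removes one singularity, while a nearly reducible problem can be close to critical at many different scales.

Here we show that all these singularities can be removed, one at a time, for every equation \eqref{eq:mare} with a triplet. Our results are the following.
\begin{itemize}
\item In exact real arithmetic with square roots, a matrix $\widetilde X$ such that $|\widetilde X-X|\le\epsilon X$ can be computed in $n^{O(1)}\log\log(1/\epsilon)$ operations (Theorem~\ref{th:main}). Thus the problem is strongly polynomial in this model.
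\item If the algorithm may replace $A,B$ by $tA,tB$ for some $t\in[1,1+\epsilon]$, then $n^{O(1)}\log^2(1/\epsilon)$ cancellation-free operations suffice (Theorem~\ref{th:mixed}). This version has polynomial bit complexity on floating-point data (Corollary~\ref{cor:bit}).
\item If the data are not perturbed, then a cost independent of the entries needs both square roots and subtractions, already for $n=3$ (Theorem~\ref{th:lower}). In particular, no rational iteration has such a cost.
\end{itemize}
To our knowledge, these are the first operation counts for \eqref{eq:mare} that are polynomial in $n$ and independent of the entries.

The method deletes the off-diagonal entries of $M$ and restores them in an order given by a pivoting rule. With this order, a new entry brings at most one pair of eigenvalues close to a collision, and the pair is found from a scalar equation. The corresponding eigenvector gives a linear constraint of the kind used in \cite{due}. The central estimate (Theorem~\ref{th:key}) states that the constrained equation for the update has a component-wise condition number bounded in terms of $n$ alone.

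Several tools are borrowed. Low-rank updates of Riccati equations are studied in \cite{kkm}, and Newton's iteration for positive systems and their generating series in \cite{ekl,pss}. Bordering at a turning point is classical \cite{keller}. The pivoting rule is suggested by the hierarchy of cycles of Freidlin and Wentzell \cite{fw}. The triplet of a Sylvester operator is formed as in \cite{due}.

Section~\ref{sec:prel} collects known facts. Section~\ref{sec:pos} reduces an update of $M$ to a positive quadratic system and treats updates that stay away from the critical case. Section~\ref{sec:one} analyzes the restoration of one entry, and Section~\ref{sec:alg} gives the algorithm. The cancellation-free version is in Section~\ref{sec:free} and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}
Throughout, $n\ge2$ is the order of the input matrix, $0<\epsilon\le1/16$, and $\|\cdot\|$ is the infinity norm. Inequalities between arrays are entry-wise. The constants in $O(\cdot)$ are absolute. A principal submatrix of $M$ inherits the block partition in \eqref{eq:mare}.

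\subsection{Component-wise accurate computations with M-matrices}
An \emph{operation} is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. A computation is \emph{cancellation-free} if it acts on nonnegative numbers and contains no subtraction.

We call $\widetilde x$ a \emph{$\delta$-approximation} of an array $x\ge0$ if $e^{-\delta}x\le\widetilde x\le e^\delta x$. A cancellation-free operation at most doubles $\delta$. Hence a fixed sequence of $n^{O(1)}$ such operations multiplies $\delta$ by at most $2^{n^{O(1)}}$. We use this crude bound without further mention.

A \emph{left triplet} of $N$ is a triplet of $N^\top$. From a triplet, the GTH algorithm \cite{gth,axy} computes without cancellation the inverse of a nonsingular M-matrix, or a positive left null vector of an irreducible singular one. In both cases, it converts a triplet into a left triplet and conversely.

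We need the following properties; see \cite{bp} for the first two.
\begin{itemize}
\item[(P1)] Let $N'\ge N$ be Z-matrices. If $N$ is a nonsingular M-matrix, then so is $N'$, and $0\le N'^{-1}\le N^{-1}$. In this case, for $E\ge0$, the matrix $N-E$ is a nonsingular M-matrix if and only if $\rho(N^{-1}E)<1$. If $N$ is an irreducible M-matrix and $N'\ne N$, then $N'$ is a nonsingular M-matrix.
\item[(P2)] If $N$ is a nonsingular M-matrix and $N\ones\ge0$, then $(N^{-1})_{ij}\le(N^{-1})_{jj}$.
\item[(P3)] For any square matrix, $\adj(N)_{ij}=\sum_\gamma w(\gamma)\det N(\gamma)$. Here $\gamma$ ranges over the simple paths from $i$ to $j$, $w(\gamma)$ is the product of the numbers $-N_{kl}$ along $\gamma$, and $N(\gamma)$ is obtained by deleting the rows and columns visited by $\gamma$.
\item[(P4)] Every eigenvalue $\zeta$ of an M-matrix of order at most $n$ satisfies $|\arg\zeta|\le\pi/2-\pi/n$ or $\zeta=0$ \cite{kellogg}. Hence $\operatorname{Re}\zeta\ge2|\zeta|/n$.
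\end{itemize}

\subsection{The Riccati equation}
Set $K=A-XC$, $U=D-CX$ and $\Sigma=\diag(I,-I)$, partitioned as $M$.

\begin{theorem}[\cite{gh,guo}]\label{th:known}
If the M-matrix $M$ has a triplet, then \eqref{eq:mare} has a minimal nonnegative solution $X$. If $M$ is nonsingular, then $K$ and $U$ are nonsingular M-matrices. If $M$ is irreducible, then $X>0$, and $K$ and $U$ are irreducible M-matrices.
\end{theorem}

Let $M$ be any Z-matrix and let $\gamma>0$ exceed its diagonal entries. If \eqref{eq:mare} has a nonnegative solution, then the sequence
\begin{equation}\label{eq:natural}
 Y_{k+1}=\tfrac1{2\gamma}\bigl(B+(\gamma I-A)Y_k+Y_k(\gamma I-D)+Y_kCY_k\bigr),\qquad Y_0=0,
\end{equation}
increases to the minimal one. Therefore $X$ increases when off-diagonal entries of $M$ decrease, and the solution for a direct sum is the direct sum of the solutions.

Equation \eqref{eq:mare} can be written as $\row X M\col X=0$, so it does not change if $M$ is replaced by $M-z\Sigma$. Block multiplication gives
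\begin{gather}
 M\col X=\col{-X}U,\qquad \row XM=K\row{-X},\label{eq:inv}\\
 \det(M-z\Sigma)=\det(U-zI)\det(K+zI).\label{eq:det}
\end{gather}

If $M$ is nonsingular or irreducible, a \emph{record} of $M$ consists of $X$ and of a right or left triplet for each of $K$ and $U$. The off-diagonal entries of $K$ and $U$ are obtained from $X$ without cancellation. If one of the blocks $A$, $D$ is empty, then a record is just a triplet of $M$, and there is nothing to compute.

\section{Reduction to a positive quadratic system}\label{sec:pos}
Let $M_0$ be a nonsingular M-matrix of order at most $n$, let $E\ge0$ have zero diagonal, and set $M_s=M_0-sE$. A subscript $s$ marks the quantities associated with $M_s$. Define $\cL_s(Y)=K_sY+YU_s$. For $X=X_0+\Delta$ we have $\row XM_0\col X=\cL_0(\Delta)-\Delta C_0\Delta$. Hence, whenever $X_s$ exists, $\Delta(s)=X_s-X_0$ is the minimal nonnegative solution of
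\begin{equation}\label{eq:inc}
 \Delta=\cL_0^{-1}\Bigl(\Delta C_0\Delta+s\row{X_0+\Delta}E\col{X_0+\Delta}\Bigr).
\end{equation}
The matrix of $\cL_0$ is a nonsingular M-matrix. The identity $\cL_0(\bw\bpi^\top)=(K_0\bw)\bpi^\top+\bw(\bpi^\top U_0)$ gives a triplet of it from a triplet of $K_0$ and a left triplet of $U_0$. Thus the coefficients of \eqref{eq:inc} are obtained from $E$ and a record of $M_0$ by $n^{O(1)}$ cancellation-free operations.

Equation \eqref{eq:inc} is a \emph{positive system}, that is,
\[
 \bx=\Phi_s(\bx):=s(\bc+L\bx)+(Q_0+sQ_1)(\bx,\bx),\qquad \bx\in\mathbb R^d,
\]
where $\bc$, $L$ and the symmetric bilinear maps $Q_0,Q_1$ have nonnegative coefficients. Such a system has a unique formal solution $\bx(s)=\sum_{m\ge1}\bx_ms^m$. By induction, $\bx_m$ is a polynomial of degree at most $2m-1$, with nonnegative coefficients, in the coefficients of the system. The iterates of $\Phi_s$ from $0$ increase coefficient-wise to $\bx(s)$. So the series converges at $s>0$ if and only if a nonnegative solution exists, and then its sum is the minimal one.

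\begin{lemma}\label{lem:newton}
Let $\bx(1)$ be finite and $0<\delta\le1/4$. From a $\delta$-approximation of the coefficients, $O(d^4\log^2(1/\delta))$ cancellation-free operations yield $\widehat\bx\ge0$ such that
\[
 0\le\bx(1)-\widehat\bx\le2\bigl(\bx(1)-\bx(e^{-5\delta})\bigr).
\]
\end{lemma}
\begin{proof}
Consider a system $\bx=\bc+L\bx+Q(\bx,\bx)$ whose coefficients are series in $s$ with nonnegative terms, where $\bc=O(s^\nu)$, $\nu\ge1$, and $L=O(s)$. Its solution is $O(s^\nu)$. Set $P=\sum_{j\ge0}L^j$ and $\bh=P\bc$. Then $\bx-\bh$ solves the system with coefficients
\[
 \bc'=PQ(\bh,\bh)=O(s^{2\nu}),\qquad L'=2PQ(\bh,\cdot),\qquad Q'=PQ.
\]
After $k$ such steps, the sum of the vectors $\bh$ is coefficient-wise at most $\bx(s)$ and agrees with it modulo $s^{2^k}$. Both properties survive if each $P$ is replaced by $\prod_{j<k}(I+L^{2^j})$. At a given $s$, this sum costs $O(k^2d^3+kd^4)$ additions and multiplications.

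We apply it to the approximate system, with $k=\lceil\log_2(1/\delta)\rceil$ and $s=1/(1+3\delta)\in[e^{-3\delta},e^{-2\delta}]$. The $m$th coefficient of its solution is a $2m\delta$-approximation of $\bx_m$. Hence $\sum_{m<2^k}\bx_me^{-5m\delta}\le\widehat\bx\le\bx(1)$. The claim follows, since $1\le2(1-e^{-5m\delta})$ for $m\ge2^k$.
\end{proof}

From now on we discard the components of $\bx(s)$ that vanish identically. Let $J(s)$ be the Jacobian of $\Phi_s$ at $\bx(s)$, and define
\[
 H(s)=I-\diag(\bx(s))^{-1}J(s)\diag(\bx(s)).
\]
Since $J(s)\bx(s)\le2\bx(s)$, we have $\|H(s)\|\le3$. Inside the interval of convergence, differentiation gives
\begin{equation}\label{eq:der}
 H(s)\diag(\bx(s))^{-1}s\bx'(s)=\bb(s),\qquad 0\le\bb(s)\le\ones,
\end{equation}
where $\bb(s)=\diag(\bx(s))^{-1}s(\partial_s\Phi_s)(\bx(s))$. By Cramer's rule and Hadamard's inequality,
\begin{equation}\label{eq:cramer}
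 \|Z^{-1}\|\le8^m/|\det Z|\qquad\text{if $Z$ has order $m$ and $\|Z\|\le4$}.
\end{equation}
Thus a lower bound for one determinant controls the component-wise conditioning.

\begin{lemma}\label{lem:margin}
If $\bx(1+\beta)$ is finite for some $0<\beta\le1$, then $\|H(1)^{-1}\|\le(16/\beta)^d$, and $\bx(1)-\bx(s)\le(16/\beta)^d(1-s)\bx(1)$ for $0\le s\le1$.
\end{lemma}
\begin{proof}
The series $J(s)$ has nonnegative coefficients and no constant term. For $1<s<1+\beta$, this gives $\bx'(s)\ge J(s)\bx'(s)\ge sJ(1)\bx'(s)$, with $\bx'(s)>0$. Hence $\rho(J(1))\le1/(1+\beta)$ and $|\det H(1)|\ge(\beta/2)^d$. Now use \eqref{eq:cramer}, \eqref{eq:der} and the convexity of $\bx(s)$.
\end{proof}

The next lemma refines an approximation, possibly with the help of linear constraints.

\begin{lemma}\label{lem:refine}
Let $\bx^*=\bx(1)$ satisfy $W\bx^*=\bg>0$, where $W\ge0$ has at most $d$ rows, possibly none. Assume that, for some $\Gamma\ge1$,
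\begin{equation}\label{eq:inj}
 \|\bv\|\le\Gamma\|T\bv\|\ \text{ for all }\bv,\qquad
 T=\begin{bmatrix}H(1)\\ \diag(\bg)^{-1}W\diag(\bx^*)\end{bmatrix}.
\end{equation}
Let $\delta_0=c/(d\Gamma)$, with $c$ a small absolute constant, and let $\delta\le\delta_0^2$. Given a $\delta_0$-approximation $\widehat\bx$ of $\bx^*$ and $\delta$-approximations of the coefficients, of $W$ and of $\bg$, an $O(d\Gamma\delta)$-approximation of $\bx^*$ can be computed in $O(d^3\log\log(1/\delta))$ operations.
\end{lemma}
\begin{proof}
Mark the approximate data with a tilde, write $\bx=\diag(\widehat\bx)\bv$, and set
\[
 F(\bv)=\begin{bmatrix}\diag(\widehat\bx)^{-1}(\bx-\widetilde\Phi_1(\bx))\\ \diag(\widetilde\bg)^{-1}\widetilde W\bx-\ones\end{bmatrix}.
\]
Let $\bv^*$ correspond to $\bx^*$. All terms of $\Phi_1(\bx^*)$ and $W\bx^*$ are nonnegative. Therefore the moduli of the coefficients in each component of $F$ have sum $O(1)$, and $\|F(\bv^*)\|=O(\delta)$. For the same reason, $\|F'(\bv)-T\|=O(\delta_0)$ in the ball $\|\bv-\bv^*\|\le2\delta_0$. In this ball $F'(\bv)$ has full column rank, and its pseudoinverse has norm $O(d\Gamma)$.

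Apply the Gauss--Newton iteration $\bv_{j+1}=\bv_j-F'(\bv_j)^+F(\bv_j)$, with $\bv_0=\ones$, and set $e_j=\|\bv_j-\bv^*\|$. Expanding $F(\bv^*)$ around $\bv_j$ gives $e_{j+1}\le O(d\Gamma)(e_j^2+\delta)$. For small $c$, the iterates stay in the ball and reach the error $O(d\Gamma\delta)$ in $O(\log\log(1/\delta))$ steps.
\end{proof}

\begin{theorem}\label{th:margin}
Let $M_1=M_0-E$ be a nonsingular or irreducible M-matrix. Let $E$ and triplets of $M_0$ and $M_1$ be given exactly. Assume that $M_{1+\beta}-z\Sigma$ is a nonsingular M-matrix, for a known $\beta\in(0,1]$ and a real $z$ of known sign. There is $\Gamma=(2/\beta)^{n^{O(1)}}$ such that, for $\delta\le1/\Gamma$, a $\delta$-approximate record of $M_0$ yields a $\Gamma\delta$-approximate record of $M_1$. This can be done either with $n^{O(1)}\log^2(1/\delta)$ cancellation-free operations, or with $n^{O(1)}(\log^2(2/\beta)+\log\log(1/\delta))$ operations.
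\end{theorem}
\begin{proof}
By Theorem~\ref{th:known} applied to $M_{1+\beta}-z\Sigma$, the matrix $X_{1+\beta}$ exists. So Lemma~\ref{lem:margin} applies to \eqref{eq:inc}, and Lemma~\ref{lem:newton} gives $\Delta(1)$ and $X_1$ at the first cost. For the second cost, use Lemma~\ref{lem:newton} with a tolerance $(\beta/2)^{n^{O(1)}}$ in place of $\delta$, and then Lemma~\ref{lem:refine} without constraints.

It remains to find the triplets. Transposing \eqref{eq:mare} exchanges the roles of $K$ and $U$ and changes the sign of $z$, so we may assume $z\ge0$. Then $U_{1+\beta}-zI$ is a nonsingular M-matrix, and so is $U_{1+\beta}$. The series
\[
 U_0-U_s=C_0\Delta(s)+s[\,I\ \ 0\,]E\col{X_s}
\]
has nonnegative coefficients and no constant term. Hence $U_0-(1+\beta)(U_0-U_1)\ge U_{1+\beta}$. By (P1), the matrix $V=U_0^{-1}(U_0-U_1)\ge0$ has $\rho(V)<1/(1+\beta)$. It is computed without cancellation from the displayed formula. The positive system $Y=s(V+VY)$ is then solved at $s=1$ in the same way as \eqref{eq:inc}. This gives $U_1^{-1}=(I+Y)U_0^{-1}$, and the vectors $U_1^{-1}\ones$ and $\ones$ complete a triplet of $U_1$.

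Finally, compute a left triplet $\bpi^\top M_1=\bv^\top$, and split the vectors as $\bpi=(\bpi_1,\bpi_2)$, $\bv=(\bv_1,\bv_2)$. By \eqref{eq:inv}, $(\bpi_1^\top-\bpi_2^\top X_1)U_1=\bv^\top\col{X_1}$. Therefore
\[
 \bpi_2^\top K_1=\bv_2^\top+(\bpi_1^\top-\bpi_2^\top X_1)C_1=\bv_2^\top+\bv^\top\col{X_1}U_1^{-1}C_1,
\]
and the last expression gives a left triplet of $K_1$ without cancellation.
\end{proof}

\section{Restoring one entry}\label{sec:one}
In this section $M_1$ is an irreducible M-matrix of order at most $n$, with $M_1\ones\ge0$ and with both diagonal blocks nonempty. Let $a\ne b$ and $q=-(M_1)_{ab}>0$. Set $E=q\be_a\be_b^\top$ and $M_0=M_1+E$. By (P1), $M_s$ is a nonsingular M-matrix for $0\le s<1$. Define
\[
 R(z)=(M_0-z\Sigma)^{-1},\qquad R=R(0),\qquad f(z)=qR_{ba}(z),\qquad p=f(0).
\]
Then
\begin{equation}\label{eq:rank}
 \det(M_s-z\Sigma)=(1-sf(z))\det(M_0-z\Sigma),
\end{equation}
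and in particular $p\le1$. With $\omega=1/(4n^2)$, we call the entry $(a,b)$ \emph{balanced} if
\begin{equation}\label{eq:bal}
 qR_{bk}R_{ka}\ge\omega^{2n}R_{kk}\qquad\text{for every index }k.
\end{equation}
For the Markov chain with generator $-M_1$, this means that each state is visited, with probability at least $\omega^{2n}$, between a transition from $a$ to $b$ and a next one.

Let $\theta$ be the smallest modulus of a zero of $\det(M_0-z\Sigma)$, and let $\Theta=\tr((R\Sigma)^2)$. We first show that, for a balanced entry, $f$ varies on the single scale $\theta$.

\begin{lemma}\label{lem:scale}
For complex $|z|\le\theta/(4n)$ and $j\ge0$, we have $|R^{(j)}(z)|\le4\,j!\,(4n/\theta)^jR$. If moreover $z$ is real, then $M_0-z\Sigma$ is a nonsingular M-matrix and $R(z)\ge R/4$. Furthermore, $1/n\le\Theta\theta^2\le n$. If $(a,b)$ is balanced, then $f''(0)\ge\omega^{2n}\Theta/n$.
\end{lemma}
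\begin{proof}
For real $|z|<\theta$, the Z-matrix $M_0-z\Sigma$ is nonsingular, so by continuity it is an M-matrix. For complex $|z|<\theta$, its diagonal entries have moduli at least those at $\operatorname{Re}z$. Hence it is strictly diagonally dominant after a column scaling, and none of its principal minors vanishes. The ratio of such a minor to its value at $0$ therefore has modulus between $(1-|z|/\theta)^n$ and $(1+|z|/\theta)^n$. By (P3), for $|z|\le\theta/(2n)$ we get $|R(z)|\le4R$, and $R(z)\ge R/4$ if $z$ is real. Cauchy's estimates bound the derivatives.

By \eqref{eq:det},
\[
 \Theta=-\bigl(\log\det(M_0-z\Sigma)\bigr)''\big|_{z=0}=\tr U_0^{-2}+\tr K_0^{-2}\le n/\theta^2.
\]
Both traces are nonnegative. One of the matrices $N\in\{U_0,K_0\}$ has the eigenvalue $\theta$. Since $N^{-1}\ge0$ has its spectrum in the right half-plane, $\tr N^{-2}\ge\sum_i(N^{-1})_{ii}^2\ge(\tr N^{-1})^2/n\ge1/(n\theta^2)$.

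For the last claim, let $z$ be real and small. Write $M_0-z\Sigma=\Lambda(I-P)$, where $\Lambda$ is the diagonal part, and expand
\[
 R(z)=\sum_{j\ge0}P^j\Lambda^{-1},\qquad
 -\log\det(M_0-z\Sigma)=-\sum_k\log\Lambda_{kk}+\sum_{j\ge1}\frac{\tr P^j}{j}
\]
as sums over walks. The weight of a walk is a positive constant times a product of factors $1/\Lambda_{ii}$, so it is log-convex in $z$. By Cramer's rule, $\log R_{kk}(z)$ consists of $-\log\Lambda_{kk}$ and of the terms given by the closed walks through $k$. Every term of the second expansion is convex and occurs for at least one $k$. Hence $(\log R_{kk})''(0)\ge\Theta/n$ for some $k$.

The walks from $b$ to $a$ that visit this $k$ have total weight
\[
 \psi(z)=\frac{R_{bk}(z)}{R_{kk}(z)}\cdot R_{kk}(z)\cdot\frac{R_{ka}(z)}{R_{kk}(z)}.
\]
The outer factors account for the parts before the first visit and after the last one. They are sums of log-convex functions, hence log-convex. Also, $R_{ba}(z)-\psi(z)$ is convex. Therefore $f''(0)\ge q\psi''(0)\ge q\psi(0)(\log\psi)''(0)\ge\omega^{2n}\Theta/n$, by \eqref{eq:bal}.
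\end{proof}

Assume from now on that $(a,b)$ is balanced, and set
\[
 \kappa=\omega^{2n}(10n)^{-6},\qquad r=\kappa\,\Theta^{-1/2},\qquad\phi=f''(0)/2.
\]
Lemma~\ref{lem:scale} gives $3r\le\theta/(4n)$ and $\omega^{2n}\Theta/(2n)\le\phi\le64n^3\Theta$. It also gives $|f'''(z)|\le1536\,n^{9/2}\Theta^{3/2}$ for $|z|\le3r$. Consequently
\begin{equation}\label{eq:quad}
 \kappa^3\le\phi r^2\le1,\qquad |f''(z)/2-\phi|\le\phi/100\quad\text{for }|z|\le3r.
\end{equation}
If $f(r)\le1$ or $f(-r)\le1$, we will be able to apply Theorem~\ref{th:margin}. The remaining case contains the critical equations and those close to them.

\begin{theorem}\label{th:key}
Let $(a,b)$ be balanced, $f(r)>1$ and $f(-r)>1$. Then $f(z)=1$ has exactly two roots in $|z|\le3r$, counted with multiplicity, and they satisfy $-r<-\lambda\le0\le\mu<r$. Let $\bu>0$ be the first block of $qR(\mu)\be_a$, and let $\by>0$ be the second block of $R(-\lambda)^\top\be_b$. Then $\Delta(1)>0$ and
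\begin{equation}\label{eq:eig}
 U_1\bu=\mu\bu,\quad\by^\top K_1=\lambda\by^\top,\quad
 \Delta(1)\bu=\bg:=q(K_0+\mu I)^{-1}\row{X_0}\be_a.
\end{equation}
Moreover, there is $\Gamma=2^{O(n^2\log n)}$ such that
\begin{itemize}
\item[(a)] $\Delta(1)-\Delta(s)\le\Gamma\sqrt{1-s}\,\Delta(1)$ for $0\le s\le1$;
\item[(b)] the system \eqref{eq:inc} with the constraint $\Delta\bu=\bg$ satisfies \eqref{eq:inj}.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Eigenvalues.} By \eqref{eq:quad}, $f(z)=p+f'(0)z+\phi z^2(1+\xi(z))$ with $|\xi(z)|\le1/100$ for $|z|\le3r$. The assumptions give $1-p+|f'(0)|r<1.01\phi r^2$. Let $s_0=1/(1+\kappa^3)$ and $s_0\le s\le1$, so that $1/s-1\le\phi r^2$. For $|z|=3r$,
\[
 |p-1/s+f'(0)z|<5\phi r^2<0.99\,\phi|z|^2.
\]
By Rouch\'e's theorem, $sf(z)=1$ has exactly two roots in the disk, and they depend continuously on $s$. The same inequality gives $sf(\pm3r)>1$.

Let $s_0\le s<1$ from now on. Since $sf(0)<1$, the roots are real, say $-\lambda_s<0<\mu_s$. Their limits as $s\to1$ are $-\lambda$ and $\mu$, which lie in $(-r,r)$ by convexity. By \eqref{eq:det} and \eqref{eq:rank}, $\mu_s$ is an eigenvalue of $U_s$ and $\lambda_s$ is one of $K_s$. All the other eigenvalues of $K_s$ and $U_s$, and all those of $K_0$ and $U_0$, have modulus at least $3r$. The second divided difference of $f$ at $-\lambda_s,0,\mu_s$ equals $(1/s-p)/(\lambda_s\mu_s)$ and lies in $[0.99\phi,1.01\phi]$. With \eqref{eq:quad}, this gives
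\begin{equation}\label{eq:prod}
 \frac{\lambda_s\mu_s}{(1-sp)r^2}\le\frac3{\kappa^3},\qquad
 \lambda_s+\mu_s\ge2\sqrt{\lambda_s\mu_s}\ge r\sqrt{1-s}.
\end{equation}

\emph{Eigenvectors.} The kernel of $M_s-\mu_s\Sigma$ is spanned by $qR(\mu_s)\be_a$, which is positive by \eqref{eq:bal} and Lemma~\ref{lem:scale}. By \eqref{eq:inv}, this vector equals $\col{X_s}\bu_s$ with $U_s\bu_s=\mu_s\bu_s$. In the same way, $\be_b^\top R(-\lambda_s)=\by_s^\top\row{X_s}$ with $\by_s^\top K_s=\lambda_s\by_s^\top$. The vectors $\bu_s$ and $\by_s$ tend to $\bu>0$ and $\by>0$.

Set $Z_s=\row{X_s}E\col{X_s}$. Differentiating $\row{X_s}M_s\col{X_s}=0$, and evaluating $\row{X_0}(M_0-M_s)\col{X_s}$ by \eqref{eq:inv}, we find
\begin{align}
 K_s\Delta'(s)+\Delta'(s)U_s&=Z_s,\label{eq:syl1}\\
 K_0\Delta(s)+\Delta(s)U_s&=s\row{X_0}E\col{X_s}\le sZ_s.\label{eq:syl2}
\end{align}
Multiply the equality in \eqref{eq:syl2} by $\bu_s$ and let $s\to1$. Since $qR_{ba}(\mu)=1$, we obtain \eqref{eq:eig}. By Theorem~\ref{th:known}, $\cL_s$ is irreducible and $Z_s\ne0$, so $\Delta'(s)>0$. Hence $\Delta(s)>0$, and no unknown of \eqref{eq:inc} is discarded.

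\emph{The determinant.} The matrix $H(s)$ is similar to $\cL_0^{-1}\cL_s$. We claim that
\begin{equation}\label{eq:H}
 \det H(s)\ge2^{-O(n^2\log n)}\,\frac{\lambda_s+\mu_s}{r}.
\end{equation}
For $x>0$, set $k_s(x)=\tr e^{-xK_s}$ and $h_s(x)=\tr e^{-xU_s}$. Since $K_s\le K_0$ and $U_s\le U_0$ are M-matrices, we have $0\le k_0\le k_s\le n$ and $0\le h_0\le h_s\le n$. Define
\[
 F_1=(k_s-k_0)+(h_s-h_0),\qquad F_2=k_sh_s-k_0h_0,
\]
so that $0\le F_2\le nF_1$. The eigenvalues of $\cL_s$ are the sums of an eigenvalue of $K_s$ and one of $U_s$. Frullani's integral, with \eqref{eq:det} and \eqref{eq:rank} at $z=0$, gives
\[
 \int_0^\infty F_1\frac{dx}x=\log\frac1{1-sp},\qquad
 \int_0^\infty F_2\frac{dx}x=\log\frac1{\det H(s)}.
\]
Split the integrals at $\ell=n/r$. By (P4), each exponential involving an eigenvalue other than $\lambda_s,\mu_s$ has modulus at most $e^{-6x/\ell}$, so it contributes $O(1)$ on $[\ell,\infty)$. Also, $\int_\ell^\infty e^{-tx}dx/x=\log(r/t)+O(\log n)$ for $0<t\le6r$. Therefore
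\[
 \int_\ell^\infty F_1\frac{dx}x=\log\frac{r^2}{\lambda_s\mu_s}+O(n),\qquad
 \int_\ell^\infty F_2\frac{dx}x=\log\frac r{\lambda_s+\mu_s}+O(n^2).
\]
On $[0,\ell]$, the first bound in \eqref{eq:prod} gives
\[
 \int_0^\ell F_2\frac{dx}x\le n\int_0^\ell F_1\frac{dx}x
 =n\log\frac{\lambda_s\mu_s}{(1-sp)r^2}+O(n^2)\le O(n^2\log n).
\]
This proves \eqref{eq:H}.

\emph{Proof of (a).} By \eqref{eq:der}, \eqref{eq:cramer}, \eqref{eq:prod} and \eqref{eq:H}, we have $\Delta'(s)\le2^{O(n^2\log n)}(1-s)^{-1/2}\Delta(1)$. Integration gives (a) for $s\ge s_0$. For $s<s_0$, it is enough to take $\Gamma\ge(1-s_0)^{-1/2}$.

\emph{Proof of (b).} By (P3), $\adj(K_0)\le\adj(K_0+rI)$. The eigenvalues of $K_0$ have modulus at least $r$, so $\det(K_0+rI)\le2^n\det K_0$. Hence
\[
 (K_0+\mu_sI)^{-1}\le K_0^{-1}\le2^n(K_0+rI)^{-1}\le2^n(K_s+rI)^{-1}.
\]
From \eqref{eq:syl2} and \eqref{eq:syl1} we deduce
\[
 \by_s^\top\Delta(s)\bu_s\le\frac{2^ns}r\,\by_s^\top Z_s\bu_s
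 =2^n\,\frac{\lambda_s+\mu_s}r\;s\,\by_s^\top\Delta'(s)\bu_s.
\]
Let $\bw$ be the probability vector with entries proportional to $(\by_s)_i\Delta_{ij}(s)(\bu_s)_j$. By \eqref{eq:der}, the last inequality says that $\bw^\top H(s)^{-1}\bb(s)\ge2^{-n}r/(\lambda_s+\mu_s)$. This factor compensates the small one in \eqref{eq:H}. Indeed, the bordered matrix
\[
 \mathcal B=\begin{bmatrix}H(s)&\bb(s)\\ \bw^\top&0\end{bmatrix}
\]
has $|\det\mathcal B|=\det H(s)\cdot\bw^\top H(s)^{-1}\bb(s)\ge2^{-O(n^2\log n)}$ and $\|\mathcal B\|\le4$. By \eqref{eq:cramer}, $\|\bv\|\le\Gamma\max\{\|H(s)\bv\|,|\bw^\top\bv|\}$ for all $\bv$. The number $\bw^\top\bv$ is a convex combination of the numbers
\[
 \sum_j\Delta_{ij}(s)(\bu_s)_jv_{ij}\big/(\Delta(s)\bu_s)_i,
\]
which tend to the entries of the second block of $T\bv$. Letting $s\to1$ gives \eqref{eq:inj}.
\end{proof}

\begin{theorem}\label{th:one}
Let $(a,b)$ be balanced, and let $M_1$ be given exactly. There is $\Gamma=2^{n^{O(1)}}$ such that, for $\delta\le1/\Gamma$, a $\delta$-approximate record of $M_0$ yields a $\Gamma\delta$-approximate record of $M_1$ in $n^{O(1)}\log\log(1/\delta)$ operations.
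\end{theorem}
\begin{proof}
The numbers $r$, $\phi$ and the values of $f$ and $f'$ are computed exactly from $M_0$, using $R'(z)=R(z)\Sigma R(z)$. They are not affected by the errors in the record.

If $f(r)\le1$, then \eqref{eq:quad} and $f(0)\le1$ give $f(r/2)\le1-\beta$, with $\beta=\kappa^3/5$. Since $\rho(R(z)E)=f(z)$, property (P1) shows that Theorem~\ref{th:margin} applies with $z=r/2$. The case $f(-r)\le1$ is symmetric.

Otherwise Theorem~\ref{th:key} applies, and we compute $\mu$. If $p=1$ and $f'(0)\ge0$, then $\mu=0$. If not, let $z(c)$ be the positive root of $cz^2+f'(0)z=1-p$, for $c>0$. Then $\mu=z(c)$ for some $c\in[0.99\phi,1.01\phi]$. Since $z(c)$ decreases and $cz(c)$ does not, $z_0=z(0.99\phi)$ lies in $[\mu,1.03\mu]$. Moreover, $f(0)\le f(\mu)$ implies $f'(\mu)\ge0.99\phi\mu$. Thus the relative errors of Newton's iteration for $f(z)=1$, started at $z_0$, satisfy $0\le e_{j+1}\le1.03e_j^2$. We obtain a $\delta$-approximation of $\mu$ in $O(\log\log(1/\delta))$ steps, and likewise one of $\lambda$.

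By Lemma~\ref{lem:scale}, the logarithmic derivatives of the nonzero entries of $R(z)$ are at most $64n/\theta\le1/r$ in modulus on $[-3r,3r]$. So we get $O(\delta)$-approximations of $\bu$ and $\by$. The vector $\bg$ and the coefficients of \eqref{eq:inc} are then computed without cancellation. Lemma~\ref{lem:newton} with a tolerance $2^{-n^{O(1)}}$, combined with (a), provides the starting vector for Lemma~\ref{lem:refine}. By (b), that lemma gives $\Delta(1)$, and so $X_1$, with the stated error. The first two identities in \eqref{eq:eig} provide the triplets.
\end{proof}

\section{The algorithm}\label{sec:alg}
We return to a general $M=(m_{ij})$ with a triplet. The similarity defined by $\diag(\bu)$ only scales the rows and columns of $X$, so we assume $M\ones\ge0$.

An \emph{edge} is a pair $(a,b)$ with $m_{ab}<0$. For a set $\cE$ of edges, let $M[\cE]$ be obtained from $M$ by setting to zero the off-diagonal entries outside $\cE$. By \emph{components} we mean the strongly connected components of the graph with edges $\cE$. The row sums of a principal submatrix of $M[\cE]$ are computed without cancellation, by adding the moduli of the omitted entries to those of $M$.

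Let $(a,b)\notin\cE$ be an edge, and let $S$ be the component containing $a$. The matrix $M[\cE]_{SS}$ is irreducible and has a positive row sum, so it is nonsingular. The \emph{weight} of $(a,b)$ is
\[
 |m_{ab}|\,\bigl((M[\cE]_{SS})^{-1}\bigr)_{aa}.
\]
Algorithm~\ref{alg:main} accepts edges of large weight, and keeps a record of $M[\cE]_{SS}$ for each component $S$.

\begin{algorithm}
\textbf{Input:} a triplet of $M$ with $\bu=\ones$; a tolerance $\epsilon$\;
\textbf{Output:} $\widetilde X$ such that $|\widetilde X-X|\le\epsilon X$\;
Set $\cE=\emptyset$\;
\While{some edge $(a,b)\notin\cE$ has weight at least $3\omega/2$}{
 Add $(a,b)$ to $\cE$\;
 \If{$a$ and $b$ now lie in the same component $S$}{
  Set $M_1=M[\cE]_{SS}$ and $M_0=M[\cE\setminus\{(a,b)\}]_{SS}$\;
  Compute a record of $M_0$ from those of the former components contained in $S$, by Theorem~\ref{th:margin}\;
  Compute a record of $M_1$, by Theorem~\ref{th:one}\;
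 }
}
Restore at once all the entries missing from the component blocks, by solving \eqref{eq:inc} as in the proof of Theorem~\ref{th:main}.
\caption{Solution of \eqref{eq:mare} by restoring the entries of $M$}\label{alg:main}
\end{algorithm}

The analysis uses only that the accepted edges have weight at least $\omega$ when accepted, and that the edges left at the end have weight at most $2\omega$.

\begin{lemma}\label{lem:order}
Whenever Algorithm~\ref{alg:main} forms $M_0$ and $M_1$, the entry $(a,b)$ satisfies \eqref{eq:bal}.
\end{lemma}
\begin{proof}
Let $R=M_0^{-1}$, and let $(i,j)$ be an edge of $M_0$. Let $\cE'$ be the set of edges accepted before $(i,j)$, and set $N=M[\cE']_{SS}\ge M_0$. This matrix is block triangular with respect to the components of $\cE'$, so $|m_{ij}|(N^{-1})_{ii}\ge\omega$. The identity $R=N^{-1}+N^{-1}(N-M_0)R$ gives
\[
 R_{ik}\ge(N^{-1})_{ii}\,|m_{ij}|\,R_{jk}\ge\omega R_{jk}\qquad\text{for all }k\in S.
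\]
For each $k\in S$ there are simple paths in $S$ from $b$ to $k$ and from $k$ to $a$, and they cannot use $(a,b)$. Hence $R_{bk}\ge\omega^{n-1}R_{kk}$ and $R_{ka}\ge\omega^{n-1}R_{aa}$. Finally, $qR_{aa}\ge\omega$ is the weight of $(a,b)$.
\end{proof}

\begin{theorem}\label{th:main}
Let $M$ be an $n\times n$ M-matrix given by a triplet, and let $X$ be the minimal nonnegative solution of \eqref{eq:mare}. In exact real arithmetic with square roots, a matrix $\widetilde X$ with $|\widetilde X-X|\le\epsilon X$ can be computed in $n^{O(1)}\log\log(1/\epsilon)$ operations.
\end{theorem}
\begin{proof}
We justify the three updates of Algorithm~\ref{alg:main}. The first starts from the direct sum of the blocks of the former components in $S$. These blocks are nonsingular, being principal submatrices of $M_0$. The update adds the accepted edges between them, and the matrix stays block triangular even if these entries are doubled. So Theorem~\ref{th:margin} applies with $\beta=1$ and $z=0$. The second update is covered by Lemma~\ref{lem:order} and Theorem~\ref{th:one}.

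For the last update, let $M_0$ be the direct sum of the final component blocks, and let $E=M_0-M$. Call a component \emph{closed} if its block is singular. The row sums of such a block vanish, and so do the corresponding rows of $E$. Let $\mathcal T$ be the union of the other components. Write $E_{\mathcal T\mathcal T}=E'+E''$, where $E'$ contains the accepted edges, and set $N=(M_0)_{\mathcal T\mathcal T}$.

The matrix $N^{-1}E'$ is nilpotent, so $G_s=(N-sE')^{-1}$ satisfies $0\le G_s\le s^{n-1}G_1$ for $s\ge1$. By (P2), $\|G_1E''\|$ is at most the sum of the weights of the remaining edges, hence at most $2n^2\omega=1/2$. For $s=1+1/(2n)$ we get $\|sG_sE''\|\le s^n/2<1$. Thus $(M_s)_{\mathcal T\mathcal T}$ is a nonsingular M-matrix. It follows that $M_s$ has a triplet, whose positive vector is $\ones$ outside $\mathcal T$ and $((M_s)_{\mathcal T\mathcal T})^{-1}(\ones+sE_{\mathcal T\mathcal T^c}\ones)$ on $\mathcal T$. So $X_s$ exists.

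By \eqref{eq:natural}, the rows of $X_s-X_0$ that belong to closed components vanish. Conversely, if these rows of $\Delta$ vanish, then $X_0+\Delta$ satisfies the corresponding rows of the Riccati equation for $M_s$. Since $K_0$ is block diagonal, the other rows are the minimal solution of a system of the form \eqref{eq:inc}. In it, $\cL_0$ is formed with $U_0$ and with the part of $K_0$ that belongs to $\mathcal T$. That part is nonsingular, so $\cL_0$ is a nonsingular M-matrix, and the records give a triplet of it. Lemma~\ref{lem:margin} applies with $\beta=1/(2n)$, and we compute $X$ as in the first paragraph of the proof of Theorem~\ref{th:margin}.

There are fewer than $2n^2$ updates. Let $\Gamma=2^{n^{O(1)}}$ be valid for all of them. The initial records are exact, and we regard them as $\delta$-approximate with $\delta=\epsilon\Gamma^{-2n^2}/2$. Each update multiplies $\delta$ by $\Gamma$. Hence $\delta\le1/\Gamma$ throughout, and the output is an $\epsilon/2$-approximation of $X$. Each update costs $n^{O(1)}\log\log(1/\epsilon)$ operations, and the weights cost $O(n^5)$ in total.
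\end{proof}

\section{On cancellation-free computation and rounding errors}\label{sec:free}
Theorem~\ref{th:key} is needed only when the drift $f'(0)$ is small. A small relative change of the data makes all the drifts large enough for the cancellation-free form of Theorem~\ref{th:margin}. Denote by $X^{(t)}$ the minimal nonnegative solution of \eqref{eq:mare} with $A,B$ replaced by $tA,tB$.

\begin{theorem}\label{th:mixed}
Let $M$ be an $n\times n$ M-matrix given by a triplet. With $n^{O(1)}\log^2(1/\epsilon)$ cancellation-free operations, and no square roots, one can compute $t\in[1,1+\epsilon]$ and $\widetilde X$ such that $|\widetilde X-X^{(t)}|\le\epsilon X^{(t)}$.
\end{theorem}
\begin{proof}
The weights do not change when rows of $M$ are scaled. So we first determine the sequence of accepted edges, which is valid for every $t$. At each of the fewer than $n^2$ calls of Theorem~\ref{th:one}, we have
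\[
 f'(0)=q(R\Sigma R)_{ba}=\tau_1-\tau_2,
\]
where $\tau_i>0$ is the sum of $qR_{bk}R_{ka}$ over the indices $k$ of the $i$th block. Scaling the second block row by $t$ preserves $\tau_1$ and divides $\tau_2$ by $t$.

Let $\eta=\epsilon/(10n^2)$, and consider $t_j=(1+\eta)^{5j}\in[1,1+\epsilon]$ for $j=0,\ldots,n^2$. For each call, $\tau_2/(t_j\tau_1)$ lies in $[(1+\eta)^{-2},(1+\eta)^2]$ for at most one $j$. Choose a value $t=t_j$ excluded by no call, and scale $M$ accordingly. We use only that, at each call, one of $\tau_1,\tau_2$ now exceeds $1+\eta$ times the other.

By (P2), $1/\theta=\rho(R\Sigma)\le\|R\|\le n\max_kR_{kk}$. Together with \eqref{eq:bal}, this gives
\[
 |f'(0)|\ge\frac\eta2\max\{\tau_1,\tau_2\}\ge\frac\chi\theta,\qquad\chi=\frac{\eta\,\omega^{2n}}{2n}.
\]
By Lemma~\ref{lem:scale}, $|f''(z)|\le128n^2/\theta^2$ for $|z|\le\theta/(4n)$. Take $z$ of modulus $\chi\theta/(128n^2)$ and of sign opposite to $f'(0)$. Then $f(z)\le1-\beta$, with $\beta=\chi^2/(256n^2)$. The sign of $z$ is found by comparing $\tau_1$ and $\tau_2$. So Theorem~\ref{th:margin} can replace Theorem~\ref{th:one}.

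We perform all the updates in their cancellation-free form, the last one by Lemmas~\ref{lem:newton} and~\ref{lem:margin}. Since $\log(1/\beta)=O(n\log n+\log(1/\epsilon))$, the tolerances in the proof of Theorem~\ref{th:main} now satisfy $\log(1/\delta)\le n^{O(1)}\log(1/\epsilon)$. The bound on the cost follows.
\end{proof}

\begin{corollary}\label{cor:bit}
Let the entries of the triplet be floating-point numbers with at most $w$ bits in the mantissa and in the exponent, and let $\epsilon$ be a power of $2$. Then $t$ and $\widetilde X$ as in Theorem~\ref{th:mixed}, with $\widetilde X$ in floating-point form, can be computed with a number of bit operations polynomial in $n$, $w$ and $\log(1/\epsilon)$.
\end{corollary}
\begin{proof}
Run the algorithm with tolerance $\epsilon/4$, and let $m$ bound its number of operations. Exponents of $O(w+m)$ bits exclude overflow and underflow, so tests for zero are exact. With unit roundoff $\mathrm u$, every computed number is an $O(2^m\mathrm u)$-approximation of the exact one along the same branch. Mantissas of $m+O(\log(n/\epsilon))$ bits make this error smaller than $\eta/100$.

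The only other comparisons that depend on the data involve the weights and the ratios $\tau_2/(t_j\tau_1)$. Their thresholds leave room for this error: accepted weights are at least $\omega$, remaining weights are at most $2\omega$, each call excludes at most one $t_j$, and the chosen $t$ separates $\tau_1$ and $\tau_2$ by a factor $1+\eta$. Hence the exact analysis is valid along the branch taken, and the rounded output has the required accuracy.
\end{proof}

\section{On the need for square roots and subtractions}\label{sec:lower}
An algorithm with a bounded number of operations is a finite computation tree. We allow it arbitrary real constants, nonnegative if it is cancellation-free.

\begin{theorem}\label{th:lower}
Suppose that an algorithm with a bounded number of operations returns $\widetilde X$ with $|\widetilde X-X|\le X/2$ for every $3\times3$ M-matrix given by a triplet. Then it uses square roots, and it is not cancellation-free.
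\end{theorem}
\begin{proof}
For $c,\xi>0$, take $D$ of order $2$ in
\[
 M=\begin{bmatrix}c&0&-c\\0&0&0\\-1&-\xi&1+\xi\end{bmatrix},\qquad M\ones=0.
\]
With $X=[\,x\ \ y\,]$, equation \eqref{eq:mare} reads $cx^2-(c+1+\xi)x+1=0$ and $(1+\xi-cx)y=\xi$. The minimal solution has $0<x<1$ and $y=1-x$. Thus
\begin{equation}\label{eq:ex}
 (1+\xi-c+cy)\,y=\xi.
\end{equation}

For $c=1+\xi$ we get $y=\sqrt{\xi/(1+\xi)}$. Without square roots, the output is one rational function of $\xi$ for all small $\xi$. It cannot stay within a constant factor of $\sqrt\xi$.

Now fix an integer $m$, and take $\xi=4^{-m}$ and $c=1-2^{-j}$ for $j=1,\ldots,m$. By \eqref{eq:ex}, $y\le2^j\xi\le2^{-j}$, and then $y\ge2^j\xi/3$. The $m$ triplets differ only in $c\in[1/2,1]$. If the algorithm is cancellation-free, its outputs along one branch differ by a factor bounded independently of $m$. So each branch is correct for a bounded number of indices $j$. As there are finitely many branches, the algorithm fails for large $m$.
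\end{proof}

\section{Conclusions}\label{sec:concl}
In exact arithmetic with square roots, every M-matrix Riccati equation given by a triplet can be solved to component-wise relative accuracy $\epsilon$ in $n^{O(1)}\log\log(1/\epsilon)$ operations. A cancellation-free algorithm cannot have a cost independent of the entries for the given data, but it can after a relative perturbation of size $\epsilon$.

We have not optimized the degrees of the polynomials, and we report no numerical tests. Corollary~\ref{cor:bit} uses a working precision that grows polynomially with $n$, so it does not assert stability in a fixed precision. It remains open whether a cost close to $n^3$ is possible. Quasi-birth--death equations are not covered either, because periodicity can make several pairs of eigenvalues collide at once.

\end{document}
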